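# No Borel criterion for the equality of the Cramér and Sanov rate functions in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a probability measure $\mu$ on $\mathbb R^d$, Cramér's rate function $\Lambda^*$ is a lower bound to $H$, the least $I$-divergence from $\mu$ under a mean constraint. Csiszár and Matúš gave two sufficient conditions for $H=\Lambda^*$ and left the exact condition open. We determine how simple an exact condition can be. The measures with $H=\Lambda^*$ form a Borel set if $d\leqslant2$, and a complete coanalytic, hence non-Borel, set if $d\geqslant3$. For the joint law of three integer polynomials in a fixed, sufficiently large number of independent Poisson variables, deciding whether $H=\Lambda^*$ is $\Pi^1_1$-complete. We also find the weakest sufficient condition that involves only the convex core and the natural parameter domain. Finally, for $d\geqslant3$, equality of the reverse information closure and the extension of an exponential family is a non-Borel property as well.

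*Key words and phrases.* Coanalytic set, contraction principle, convex core, exponential family, information divergence, undecidability.

## 1. Introduction

Let $\mu$ be a finite nonzero Borel measure on $\mathbb R^d$. The $I$-divergence $D(P\|\mu)$ of a probability measure (pm) $P$ is $\int\ln\frac{dP}{d\mu}\,dP$ when $P\ll\mu$, and $+\infty$ otherwise. Put
$$\Lambda(\vartheta)=\ln\int e^{\langle\vartheta,x\rangle}\mu(dx),\qquad \Lambda^*(a)=\sup_\vartheta\,[\langle\vartheta,a\rangle-\Lambda(\vartheta)],$$
$$H(a)=\inf\{D(P\|\mu): P\text{ has mean }a\}.$$
Multiplying $\mu$ by a constant shifts $H$ and $\Lambda^*$ equally, so examples will be left unnormalized.

**1.1. Two rate functions.** For a pm $\mu$, Cramér's theorem assigns the rate function $\Lambda^*$ to the sample mean, while a formal contraction of Sanov's theorem assigns $H$. Always $\Lambda^*\leqslant H$. Csiszár and Matúš [2, Remark 10] proved equality when $\Lambda$ is finite everywhere or the convex core of $\mu$ is relatively open. They raised the problem of a necessary and sufficient condition. Our main results are lower bounds on the complexity of every such condition.

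The pm's on $\mathbb R^d$ form a Polish space under weak convergence. A condition built from countably many integrals $\int g\,d\mu$ by limits, suprema, comparisons and countable logical operations defines a Borel set in this space.

A subset of a Polish space is *coanalytic* if its complement is the projection of a Borel set. Call a property of pm's *hard on a class* $\mathcal M$ if every coanalytic set is the inverse image of that property under a Borel map with values in $\mathcal M$. No Borel condition is then equivalent to the property on $\mathcal M$. A property that is both coanalytic and hard is *complete coanalytic*.

Below, $\mathbb N=\{0,1,\dots\}$ and $\mathcal E$ is the exponential family based on $\mu$. Its reverse information closure $cl_{rI}(\mathcal E)$ and extension $ext(\mathcal E)$ are recalled in Section 2.

**Theorem 1.** *(i) The property $H=\Lambda^*$ is coanalytic for every $d$, and Borel for $d\leqslant2$. The weaker property that $H=\Lambda^*$ wherever $H$ is finite is Borel for every $d$.*

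*(ii) For $d\geqslant3$, the property $H=\Lambda^*$ is complete coanalytic. It is hard on the class of pm's on $\mathbb N^d$ for which $dom(\Lambda)$ is open and $cl_{rI}(\mathcal E)=ext(\mathcal E)$. Strict convexity of $\Lambda^*$ on its domain is hard on the same class.*

The difficulty persists for measures given by finitely many integers. Recall that $\Pi^1_1$ is the effective counterpart of the coanalytic class for sets of integers.

**Theorem 2.** *There are an integer $k$ and a polynomial map $f=(f_1,f_2,f_3):\mathbb N\times\mathbb N^k\to\mathbb N^3$ with integer coefficients such that the following holds. If $Z$ has $k$ independent Poisson$(1)$ coordinates, then*
$$\{m\in\mathbb N:\ H=\Lambda^*\text{ for the law of }f(m,Z)\}$$
*is $\Pi^1_1$-complete.*

*The same set is obtained if $Z$ has probabilities proportional to $e^{-f_1(m,z)}$. In that case $\Lambda$ is finite near the origin, and the set consists exactly of those $m$ for which $\Lambda^*$ is strictly convex on its domain.*

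*Remark 1.* Consequently, no algorithm decides $H=\Lambda^*$ for these statistics, even with an oracle for all true sentences of first-order arithmetic.

*Remark 2.* An exact condition does exist, see Proposition 1. It has an analytic part, concerning tails on faces, and a geometric part, an inclusion of convex sets. By Theorem 1 the first part is Borel, while for $d\geqslant3$ the second has no Borel substitute.

**1.2. Structure of the paper.** Section 2 fixes notation. Section 3 contains the exact condition and a measurability lemma. In Section 4 the two sufficient conditions of [2] are weakened as far as conditions of their kind can be. Theorems 1 and 2 are proved in Section 5. Section 6 treats the condition $cl_{rI}(\mathcal E)=ext(\mathcal E)$. The results needed from logic are stated in Appendix A.

**1.3. Previous results.** Convex cores were introduced in [1]. Examples with $H\ne\Lambda^*$ appear in [2]. Example 2 there, a measure on a circular cone with an atom at the apex, is the starting point of Section 5. Csiszár and Matúš later described the closures of exponential families [3], and identified $dom(\Lambda^*)$ as the sum of the convex core and a barrier cone [4]. Léonard and Najim [8] recover Cramér's function, assuming exponential moments near the origin, by adding a singular term to the divergence. Lemma 1 is a variant of these two descriptions. Sufficient conditions for $H=\Lambda^*$ are also studied in [13].

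Vysotsky [14] characterized strict convexity of $\Lambda^*$. His recursive "projection property" compares $\mu$ with its restrictions to all supporting hyperplanes of positive mass. Together with [2, Lemma 6], it also leads to a test for $H=\Lambda^*$. We therefore regard Proposition 1 as a reformulation of what is implicit in [3, 4, 14]. To our knowledge, the lower bounds and the optimality results of Section 4 are new.

The coding of trees in Section 5 is the usual one behind Hurewicz's theorem that the compact sets of rationals form a non-Borel family [6, 7]. Turning a Diophantine equation into the range of a polynomial is an idea of Putnam [10].

## 2. Convex cores and barrier cones

The *convex core* $C=cc(\mu)$ is the intersection of the convex Borel sets of full $\mu$-measure. Faces are nonempty, $ri$ denotes relative interior, and $lin(F)$ is the linear span of $F-F$. Write
$$\Theta=dom(\Lambda),\qquad \sigma(b)=\sup_{\vartheta\in\Theta}\langle\vartheta,b\rangle,\qquad B=\{b:\sigma(b)<\infty\}.$$
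The convex cone $B=bar(\Theta)$ is the *barrier cone* of $\Theta$. For a face $F$ of $C$, let $\mu_F$ be the restriction of $\mu$ to $cl(F)$, and define $\Lambda_F,\Theta_F,\sigma_F$ from $\mu_F$.

The family $\mathcal E$ consists of the pm's with $\mu$-densities $e^{\langle\vartheta,x\rangle-\Lambda(\vartheta)}$, $\vartheta\in\Theta$. Its *extension* $ext(\mathcal E)$ is the union of the families based on the measures $\mu_F$. With $D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q)$, one defines $cl_{rI}(\mathcal E)=\{P:D(P\|\mathcal E)=0\}$.

We use the following known facts.

**(F1)** [1; 2, Appendix D]. The set $cl(C)$ has full measure, and $C$ has countably many faces. For each face $F$, $cc(\mu_F)=F$, and every $P\ll\mu$ with mean in $F$ is concentrated on $cl(F)$.

**(F2)** [2, Lemmas 1, 3, 4]. The function $H$ is convex, $dom(H)=C$ and $H^*=\Lambda$. Thus $\Lambda^*$ is the lower semicontinuous hull of $H$, $C\subseteq dom(\Lambda^*)\subseteq cl(C)$, and $H=\Lambda^*$ on $ri(C)$. The supremum defining $\Lambda^*(a)$ is attained only if $a\in ri(C)$.

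**(F3)** [2, Theorem 2, Lemma 2]. One has $cl_{rI}(\mathcal E)\subseteq ext(\mathcal E)$. If $P$ has mean $a$ and $D(P\|\mu)<\infty$, then $D(P\|\mathcal E)=D(P\|\mu)-\Lambda^*(a)$.

Applying (F2) to $\mu_F$ and using (F1) gives
$$H\geqslant\Lambda_F^*\ \text{ on }F,\qquad H=\Lambda_F^*\ \text{ on }ri(F).\tag{1}$$
Directly from the definitions,
$$\Lambda^*(c+b)\leqslant\Lambda^*(c)+\sigma(b).\tag{2}$$
Hence $C+B\subseteq cl(C)$. So $B$ consists of recession directions of $cl(C)$, and
$$ri(C)+B\subseteq ri(C).\tag{3}$$

## 3. Auxiliary results

**Lemma 1.** *For every $a\in\mathbb R^d$,*
$$\Lambda^*(a)=\inf_{c\in C}\,[H(c)+\sigma(a-c)].$$
*In particular, $dom(\Lambda^*)=C+B$.*

*Proof.* For a nonempty convex set $\Xi\subseteq\Theta$ with support function $\sigma_\Xi$ and barrier cone $B_\Xi$, put
$$g(a)=\inf_{c\in C}[H(c)+\sigma_\Xi(a-c)],\qquad \Psi(a)=\sup_{\vartheta\in\Xi}[\langle\vartheta,a\rangle-\Lambda(\vartheta)].$$
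Clearly $g\geqslant\Psi$. We prove equality for all $\mu$ and $\Xi$ by induction on $\dim C+\dim B_\Xi$.

By convexity of $\Lambda$, replacing $\Xi$ by its relative interior or its closure changes neither function. Assume $\Xi$ relatively open. The conjugate of the proper convex function $g$ equals $\Lambda$ on $cl(\Xi)$ and $+\infty$ elsewhere. Thus $g^{**}=\Psi$, and $g=\Psi$ on $ri(C+B_\Xi)$.

For any other $a$, choose $\tau$ such that $\langle\tau,x-a\rangle$ is nonpositive, and not identically zero, on $C+B_\Xi$. Then $\tau$ is polar to $B_\Xi$, so $\Xi+t\tau\subseteq\Xi$ for $t\geqslant0$ [11, Corollaries 14.2.1 and 8.3.1]. Let $L=\{x:\langle\tau,x-a\rangle=0\}$.

Suppose $C\not\subseteq L$. For $\vartheta\in\Xi$, dominated convergence gives
$$\langle\vartheta+t\tau,a\rangle-\Lambda(\vartheta+t\tau)\ \nearrow\ -\ln\int_Le^{\langle\vartheta,x-a\rangle}\mu(dx),\qquad t\to\infty.$$
If $\mu(L)=0$, then $\Psi(a)=+\infty$ and we are done. Otherwise, restricting $\mu$ to $L$ preserves $\Psi(a)$, does not decrease $g(a)$, and lowers $\dim C$. The induction hypothesis applies.

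Suppose $C\subseteq L$. Then $\tau$ is not orthogonal to $B_\Xi$. Replacing $\Xi$ by $\Xi+\mathbb R\tau\subseteq\Theta$ preserves $\Psi(a)$, does not decrease $g(a)$, and lowers $\dim B_\Xi$. Again the induction hypothesis applies. □

**Proposition 1.** *The equality $H=\Lambda^*$ holds on $C$ if and only if*
$$\sigma_F=\sigma\ \text{ on }lin(F),\quad\text{for every face }F\text{ of }C.\tag{4}$$
*It holds on $\mathbb R^d$ if and only if, in addition, $C+B\subseteq C$.*

*Proof.* Assume (4), and let $a,c\in C$ with $b=a-c\in B$. Let $F$ be the face containing $(a+c)/2$ in its relative interior. Then $a,c\in F$, so $\sigma_F(b)=\sigma(b)<\infty$. By (3) for $\mu_F$, the point $a=(a+c)/2+b/2$ lies in $ri(F)$. Now (1) and (2) give
$$H(a)=\Lambda_F^*(a)\leqslant\Lambda_F^*(c)+\sigma_F(b)\leqslant H(c)+\sigma(b).$$
Lemma 1 yields $H(a)=\Lambda^*(a)$.

Conversely, let $H=\Lambda^*$ on $C$, so that $\Lambda_F^*=\Lambda^*$ on $ri(F)$. Since $\sigma_F\geqslant\sigma$, it suffices to consider $b\in lin(F)\cap B$. Fix $a\in ri(F)$. The slopes of $t\mapsto\Lambda^*(a+tb)$ increase to $\sigma(b)$, and the analogous statement holds for $\Lambda_F^*$ [11, Theorem 13.3]. If the ray $a+\mathbb R_+b$ stays in $ri(F)$, then $\sigma_F(b)=\sigma(b)$.

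Otherwise the ray reaches a relative boundary point $a'$ of $cl(F)$. The slopes of $\Lambda_F^*$ between $a$ and $a'$ are bounded. Hence this closed convex function is finite at $a'$ and has a finite derivative there in the direction of $a$. By [11, Theorem 23.3] it has a subgradient at $a'$. The supremum defining $\Lambda_F^*(a')$ is then attained, contradicting (F2).

The last assertion follows from $dom(H)=C$ and $dom(\Lambda^*)=C+B$. □

**Corollary 1.** *If $H=\Lambda^*$ on $C$, every member of $ext(\mathcal E)$ that has a mean belongs to $cl_{rI}(\mathcal E)$.*

*Proof.* Let $P$ have face $F$, parameter $\vartheta$ and mean $a$. Then $a\in F$, and by (1)
$$D(P\|\mu)=\langle\vartheta,a\rangle-\Lambda_F(\vartheta)\leqslant H(a)=\Lambda^*(a).$$
Apply (F3). □

**Lemma 2.** *Both $H(a)$ and $\Lambda^*(a)$ are Borel functions of the pair $(\mu,a)$, where $\mu$ ranges over pm's.*

*Proof.* Let $H_{n,\delta}(\mu,a)$ be the infimum of $D(P\|\mu)$ over the pm's on the closed ball of radius $n$ whose mean is at distance at most $\delta$ from $a$. It is lower semicontinuous in $(\mu,a)$, because divergence is jointly lower semicontinuous and the pm's on a ball form a compact set.

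We claim that the convex function $\tilde H=\inf_nH_{n,0}\geqslant H$ equals $H$. Passing to $\mu_F$ reduces this to equality on $ri(C)$. Testing with the pm proportional to $e^{\langle\vartheta,x\rangle}\mu(dx)$ on a ball gives
$$\tilde H^*(\vartheta)\geqslant\ln\int_{|x|\leqslant n}e^{\langle\vartheta,x\rangle}\mu(dx).$$
Thus $\tilde H^*=\Lambda$. So $\tilde H$ and $H$ have the same closure, and they agree on $ri(C)$.

Hence $H=\inf_nH_{n,0}$, and by (F2), $\Lambda^*=\sup_j\inf_nH_{n,1/j}$. □

## 4. Conditions on the convex core and the parameter domain

The two sufficient conditions of [2] depend on $\mu$ only through $C$ and $\Theta$. Among all such conditions there is a weakest one.

**Theorem 3.** *Let $C$ and $\Theta$ be the convex core and the parameter domain of some measure $\mu$. The equality $H=\Lambda^*$ holds for every measure with the same $C$ and $\Theta$ if and only if*
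$$C+(B\setminus\{0\})\subseteq ri(C).\tag{5}$$

*Proof.* If $\Lambda^*(a)<H(a)$, then $a\notin ri(C)$ by (F2), while $a\in C+(B\setminus\{0\})$ by Lemma 1. This proves sufficiency.

For necessity, fix $x_0\in ri(C)$. The map
$$h(x)=x+\frac{x_0-x}{1+|x_0-x|}$$
sends $cl(C)$ into $ri(C)$ and moves each point by less than one. Let $\nu$ be the sum of $e^{-|x|^2}\mu(dx)$ and the image of $\mu$ under $h$. The measures $\mu$ and $\nu$ have the same convex Borel sets of full measure, hence the same convex core. They also have the same parameter domain.

Suppose $c\in C$, $b\in B\setminus\{0\}$ and $c+b\notin ri(C)$. Take a supporting hyperplane $L$ of $cl(C)$ at $c+b$ that misses $ri(C)$. It contains the whole ray $c+\mathbb R_+b\subseteq cl(C)$. Every $P\ll\nu$ with mean in $L$ is concentrated on $L$. Therefore, for all $\vartheta$ and $t\geqslant0$,
$$H_\nu(c+tb)\geqslant\langle\vartheta,c+tb\rangle-\ln\int_Le^{\langle\vartheta,x\rangle-|x|^2}\mu(dx).$$
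The integral is finite. Choose $\vartheta$ with $\langle\vartheta,b\rangle>\sigma(b)$. By (2), $H_\nu(c+tb)>\Lambda_\nu^*(c+tb)$ for large $t$. □

**Corollary 2.** *If $B\setminus\{0\}$ is open in $\mathbb R^d$, then $H=\Lambda^*$. Conversely, if $\Xi\ni0$ is closed and convex and $bar(\Xi)\setminus\{0\}$ is not open, then some measure with $dom(\Lambda)=\Xi$ has $H\ne\Lambda^*$.*

The condition holds when $\Theta$ is $\mathbb R^d$, a bounded set or a solid paraboloid; compare the continuous convex sets of Gale and Klee [5].

**Corollary 3.** *Let $C$ be a convex core. All measures with convex core $C$ satisfy $H=\Lambda^*$ if and only if no ray in the relative boundary of $cl(C)$ starts at a point of $C$.*

*Proofs of Corollaries 2 and 3.* If $B\setminus\{0\}$ is open, the left side of (5) is an open subset of $cl(C)$, so (5) holds.

For the converse in Corollary 2, take a nonzero $b\in bar(\Xi)$ on the boundary of that cone. Choose $\tau\neq0$ polar to the cone with $\langle\tau,b\rangle=0$. Write $\Xi=\bigcap_{j\geqslant1}\{\vartheta:\langle\vartheta,b_j\rangle\leqslant s_j\}$, where necessarily $s_j\geqslant0$ and $b_j\in bar(\Xi)$. The measure
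$$\delta_0+\sum_{j,n\geqslant1}2^{-j}n^{-2}e^{-ns_j}\,\delta_{nb_j-\tau}$$
has parameter domain $\Xi$. All its atoms other than $0$ satisfy $\langle\tau,x\rangle<0$. Hence $b\in(C+B)\setminus C$.

In Corollary 3, failure of (5) produces a boundary ray starting in $C$, as seen in the proof of Theorem 3. Conversely, given such a ray $c+\mathbb R_+b$, add $\sum_{n\geqslant1}n^{-2}\delta_{x_0+nb}$, with $x_0\in ri(C)$, to a measure with core $C$. The core is unchanged and now $b\in B$. So (5) fails and Theorem 3 applies. □

For the moment statistics of [2, Section 8.2] of degree at least three, the two original conditions already cover all cases of equality.

**Corollary 4.** *Let $d\geqslant3$, and let $\mu$ be the image of a finite nonzero measure $\rho$ on $\mathbb R$ under $x\mapsto(x,\dots,x^d)$. Then $H=\Lambda^*$ if and only if $\rho$ has no atoms or $\Theta=\mathbb R^d$.*

*Proof.* Without atoms, all hyperplanes are $\mu$-null and $C$ is open [2, Section 8.2]. So either condition implies (5).

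If $\Theta\ne\mathbb R^d$, then for some $\lambda$ the integral of $e^{\lambda|x|^d}$ over one of the half-lines diverges. Hence $\vartheta_d$ is bounded on $\Theta$ from one side, and one of the vectors $b=(0,\dots,0,\pm1)$ lies in $B$. If $y$ is an atom, then $(y,\dots,y^d)+b\in C+B$. This point is not in $C$, because only $\delta_y$ has first two moments $y$ and $y^2$. □

## 5. Borel and non-Borel cases

**5.1. Upper bounds.**

*Proof of Theorem 1(i).* By Lemma 2, the set $G=\{(\mu,a):\Lambda^*(a)<H(a)\}$ is Borel. The property $H=\Lambda^*$ is the complement of its projection, hence coanalytic.

The set $G'=G\cap\{H(a)<\infty\}$ is also Borel. Fix $\mu$. On the relative interior of each face of $C$, both functions are finite and convex, hence continuous. There are countably many faces, so the $\mu$-section of $G'$ is $\sigma$-compact. By (A1) of Appendix A, the projection of $G'$ is Borel.

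Let $d\leqslant2$. If $\dim C\leqslant1$, then (5) holds and the section of $G$ is empty. If $\dim C=2$, the proof of Theorem 3 shows that each point of the section lies on a ray in the boundary of $cl(C)$. Such rays lie on countably many lines. On a line, a convex function with values in $(-\infty,+\infty]$ has at most two discontinuities. So the section meets each of these lines in the union of a relatively open set and a finite set. It is therefore $\sigma$-compact, and (A1) applies to $G$. □

**5.2. Measures on cones over a parabola.** Put $v(t)=(1,t,t^2)$. For $A\subseteq[0,2]$, let $C_A$ be the convex cone generated by $0$ and the vectors $v(t)$, $t\in A$. By compactness, $cl(C_A)=C_{cl(A)}$.

**Lemma 3.** *Let $A\subseteq[0,2]$ be countable and contain $0,1,2$. Let $\mu$ be concentrated on $C_A$, with $\mu(\{0\})>0$. Suppose that, for some $\beta\geqslant0$,*

*(a) $\int e^{\lambda x_1}d\mu<\infty$ for $\lambda<\beta$;*

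*(b) $\int_{\mathbb R_+v(t)}e^{\lambda x_1}d\mu=\infty$ for $\lambda>\beta$ and $t\in A$.*

*Then $C=C_A$ and $H=\Lambda^*$ on $C$. If $A$ is closed, $H=\Lambda^*$ everywhere. If $A$ is not closed, there is an open ray on which $H=+\infty$ while $\Lambda^*$ is finite and affine.*

*If (b) holds also for $\lambda=\beta$, then $\Theta_F$ is open for each closed face $F$, which includes all proper faces. If moreover $A$ is closed, $\Lambda^*$ is strictly convex on its domain.*

*Proof.* A convex set of full measure contains $0$ and, by (b), arbitrarily distant points of each generating ray. Since $C_A$ is $\sigma$-compact and has full measure, $C=C_A$.

Each face $F\ne\{0\}$ equals $C_{A'}$ for some $A'\subseteq A$. Any three vectors $v(t)$ are linearly independent, so a proper face has at most two generators and is closed. A secant line meets the convex hull of a parabola only in the chord. It follows that every face satisfies
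$$lin(F)\cap cl(C)=cl(F).\tag{6}$$

Put $M_F(\vartheta)=\sup_{t\in A'}\langle\vartheta,v(t)\rangle$. Then $\langle\vartheta,x\rangle\leqslant M_F(\vartheta)x_1$ on $cl(F)$, and (a), (b) give
$$\{M_F<\beta\}\subseteq\Theta_F\subseteq\{M_F\leqslant\beta\}.\tag{7}$$
Thus $cl(\Theta_F)$ is the polar cone of $F$ shifted by $(\beta,0,0)$. Consequently $\sigma_F(b)=\beta b_1$ on $cl(F)$, and $\sigma_F=+\infty$ elsewhere. In particular $B=cl(C)$, and (6) implies (4). Proposition 1 gives $H=\Lambda^*$ on $C$, and everywhere if $A$ is closed.

Let $t\in cl(A)\setminus A$. The linear form $x_3-2tx_2+t^2x_1$ takes the value $(t'-t)^2$ at $v(t')$. It is positive on $C\setminus\{0\}$, nonnegative on $B$, and zero at $v(t)$. So $\lambda v(t)=c+b$ with $c\in C$ and $b\in B$ forces $c=0$. For $\lambda>0$ we obtain $H(\lambda v(t))=+\infty$ and, by Lemma 1,
$$\Lambda^*(\lambda v(t))=H(0)+\beta\lambda.$$

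Finally, assume (b) for $\lambda=\beta$. If $F\neq\{0\}$ is closed, then $A'$ is compact, so the supremum defining $M_F$ is attained. Hence $\Theta_F=\{M_F<\beta\}$ is open; also $\Theta_{\{0\}}=\mathbb R^3$. Then $\Lambda_F$ is essentially smooth, and $\Lambda_F^*$ is strictly convex on $ri(F)$ [11, Theorem 26.3].

When $A$ is closed, all faces are closed and $dom(\Lambda^*)=C$. Every open segment in $C$ lies in some $ri(F)$, where $\Lambda^*=H=\Lambda_F^*$. This proves strict convexity. □

**5.3. Lower bounds.** A *tree* is a nonempty set of finite sequences from $\mathbb N$ that is closed under initial segments. It is *well-founded* if it has no infinite branch. For $s=(n_1,\dots,n_l)$ and a tree $T$, put
$$t_s=\sum_{j=1}^l3^{-(n_1+\dots+n_j+j)},\qquad A(T)=\{t_s:s\in T\}\cup\{1,2\}.$$
The set $A(T)$ consists of rationals and contains $t_\emptyset=0$.

**Lemma 4.** *The set $A(T)$ is closed in $\mathbb R$ if and only if $T$ is well-founded.*

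*Proof.* The ternary digits of $t_s$ are $0^{n_1}1\cdots0^{n_l}1$ followed by zeros, and ternary expansion embeds $\{0,1\}^{\mathbb N}$ homeomorphically in $[0,\frac12]$. In a limit of points $t_s$, $s\in T$, each initial string ending in $1$ codes a node of $T$. A limit with finitely many ones therefore belongs to $A(T)$, and one with infinitely many ones yields an infinite branch. Conversely, an infinite branch yields a limit with infinitely many ones, which is not in $A(T)$. □

*Proof of Theorem 1(ii).* Appending zero coordinates affects none of the assertions, so let $d=3$. For a tree $T$, define
$$\mu_T=\sum_{x\in C_{A(T)}\cap\mathbb Z^3}e^{-x_1}\delta_x.$$
For each $x$, membership in $C_{A(T)}$ is witnessed by finitely many nodes. So $T\mapsto\mu_T$ is Borel, also after normalization.

The cone has $O(n^2)$ lattice points with $x_1=n$, and each generating ray contains infinitely many lattice points. Thus Lemma 3 applies with $\beta=1$, including the case $\lambda=\beta$. By Lemma 4, each of the properties "$H=\Lambda^*$" and "$\Lambda^*$ is strictly convex" holds exactly when $T$ is well-founded. Hardness follows from (A2), once $\mu_T$ is shown to belong to the stated class.

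Suppose $M_C(\vartheta)=1$, and choose $t\in cl(A(T))$ with $\langle\vartheta,v(t)\rangle=1$. Take a closed unit ball in the interior of $C$. Its translates along $\mathbb R_+v(t)$ stay in $C$, and each contains a lattice point. On their union, $\langle\vartheta,x\rangle-x_1$ is bounded. Hence $\Lambda(\vartheta)=\infty$, and by (7), $\Theta=\{M_C<1\}$ is open.

The sets $\Theta_F$ of the proper faces are open by Lemma 3. Therefore every member of $ext(\mathcal E)$ has a mean, and Corollary 1 and (F3) give $cl_{rI}(\mathcal E)=ext(\mathcal E)$. □

*Proof of Theorem 2.* Let $T_m$ be the trees of (A3), and put $A_m=A(T_m)$. The relation "$q\geqslant1$ and $p/q\in A_m$" is computably enumerable. By (A4), there is an integer polynomial $R$ such that the relation holds if and only if $R(m,p,q,w)=0$ for some tuple $w$ of natural numbers. For $z=(n,p,q,w)$, define
$$f(m,z)=|z|^2\Big[(q^2,pq,p^2)+(1+p^2+q^2)\,R(m,p,q,w)^2\,(3,3,5)\Big].$$

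We first check that the bracket lies in $C_{A_m}$. If $R=0$, it equals $q^2v(p/q)$ with $p/q\in A_m$. If $R\ne0$, use $(3,3,5)=v(0)+v(1)+v(2)$ and
$$(q^2,pq,p^2)=\tfrac12(p-q)(p-2q)\,v(0)+p(2q-p)\,v(1)+\tfrac12p(p-q)\,v(2).$$
Each coefficient here is at least $-(p^2+q^2)$, so the bracket lies in $C_{\{0,1,2\}}$. In both cases its first coordinate is at least $1$.

Thus $f(m,z)\in C_{A_m}$, $f_1(m,z)\geqslant|z|^2$ and $f(m,0)=0$. Given $t\in A_m$, fix $p,q,w$ with $t=p/q$ and $R=0$. As $n$ varies,
$$f(m,z)=(n^2+\mathrm{const})\,q^2v(t).\tag{8}$$

For Poisson coordinates, Lemma 3 applies with $\beta=0$. Condition (a) is trivial. The points (8) have probabilities at least a constant times $1/n!$, and $\sum_ne^{\lambda n^2}/n!=\infty$ for $\lambda>0$, which gives (b).

For the weights $e^{-f_1(m,z)}$, Lemma 3 applies with $\beta=1$. Condition (a) follows from $f_1\geqslant|z|^2$, and (8) gives (b) for all $\lambda\geqslant1$. By (7), $\Lambda$ is finite near the origin.

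By Lemmas 3 and 4, each set of integers in the theorem equals $\{m:T_m\text{ is well-founded}\}$. This set is $\Pi^1_1$-complete by (A3). □

## 6. The reverse information closure

By [2, Theorem 5], the condition $cl_{rI}(\mathcal E)=ext(\mathcal E)$ implies $H=\Lambda^*$ on $C$. That conclusion is a Borel property. The hypothesis is not, even when the convex core has only three faces. The construction uses the fact, due to [3], that a member of the variation closure without a mean can fail to lie in the $rI$-closure.

**Theorem 4.** *For $d\geqslant3$, the property $cl_{rI}(\mathcal E)=ext(\mathcal E)$ is hard on the class of pm's for which $dom(\Lambda)$ is open, the convex core has three faces, and $H=\Lambda^*$ everywhere.*

*Proof.* Again let $d=3$. Fix summable numbers $\varepsilon_s>0$, indexed by all finite sequences. Recursively choose intervals $I_s=(\varphi_s-\ell_s,\varphi_s+\ell_s)\subseteq(0,1)$ and numbers $r_s$ such that
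$$r_s\geqslant\max\{\varepsilon_s^{-1},\ell_s^{-2}\},\qquad e^{-r_s(1-\cos\ell_s)}\leqslant\varepsilon_s.$$
The intervals of the immediate successors of $s$ are chosen pairwise disjoint and within distance $r_s^{-1/2}$ of $\varphi_s$.

For an angle $\alpha$, put $\kappa_s(\alpha)=e^{-r_s(1-\cos(\alpha-\varphi_s))}$. Then $\kappa_s\leqslant\varepsilon_s$ off the arc $I_s$, and $\kappa_s\geqslant e^{-1/2}$ within distance $r_s^{-1/2}$ of $\varphi_s$. The sequences $s$ with $\alpha\in I_s$ form a chain.

Write $u(\varphi)=(\cos\varphi,\sin\varphi)$, and define measures on $\mathbb R^2$ by
$$\nu_T=\frac{e^{-|y|}}{(1+|y|)^4}\,dy+\sum_{s\in T}\frac{e^{-r_s}}{r_s}\,\delta_{r_su(\varphi_s)},\qquad \nu'=e^{-|y|}dy.$$
Their parameter domains are the closed and the open unit disc, respectively. The measure $\mu_T=\nu_T\otimes\delta_0+\nu'\otimes\delta_1$ on $\mathbb R^3$ depends continuously on $T$.

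Its convex core is $\mathbb R^2\times[0,1]$, whose proper faces are the two boundary planes. Its parameter domain is the open disc times $\mathbb R$, so $B=\mathbb R^2\times\{0\}$. For either plane $F$ and $b\in B$, we have $\sigma_F(b)=\sigma(b)=|b|$. Proposition 1 gives $H=\Lambda^*$ everywhere.

All members of $ext(\mathcal E)$ have a mean, except possibly the pm's $P_\alpha$ on the lower plane with parameter $u(\alpha)$. The continuous part of $P_\alpha$ has a finite first moment, and its atom at $r_su(\varphi_s)$ has mass proportional to $\kappa_s(\alpha)/r_s$. So $P_\alpha$ has a mean if $\sum_{s\in T}\kappa_s(\alpha)<\infty$.

If $T$ is well-founded, each $\alpha$ lies in only finitely many $I_s$ with $s\in T$, and the sum converges. Corollary 1 and (F3) give $cl_{rI}(\mathcal E)=ext(\mathcal E)$.

If $T$ has an infinite branch, choose $\alpha$ in the closures of all its intervals. Along the branch, $\kappa_s(\alpha)\geqslant e^{-1/2}$ and $\varphi_s\to\alpha$. For any $Q\in\mathcal E$, on the lower plane
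$$\ln\frac{dP_\alpha}{dQ}=\langle u(\alpha)-\theta,y\rangle+\mathrm{const}$$
with $|\theta|<1$. Since $\langle u(\alpha)-\theta,u(\varphi_s)\rangle\to1-\langle\theta,u(\alpha)\rangle>0$, all but finitely many atoms of the branch contribute at least a fixed positive amount to the integral. The negative part of a log-likelihood ratio is always integrable, so $D(P_\alpha\|Q)=+\infty$. Thus $P_\alpha\in ext(\mathcal E)\setminus cl_{rI}(\mathcal E)$.

Hardness now follows from (A2). □

## Appendix A

The following results from logic were used.

**(A1)** (Arsenin–Kunugui [7, Theorem 18.18].) If $X,Y$ are Polish spaces and $G\subseteq X\times Y$ is a Borel set whose sections $G_x$ are all $\sigma$-compact, then the projection of $G$ to $X$ is Borel.

**(A2)** [7, Theorem 27.1]. Give the space of trees the topology of pointwise convergence of indicator functions. Every coanalytic subset of a Polish space is the inverse image of the set of well-founded trees under a Borel map.

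**(A3)** (Kleene; see [12, Chapter 16].) Let $T_m$ be the smallest tree containing the $m$-th computably enumerable set of finite sequences. Then $\{m:T_m\text{ is well-founded}\}$ is $\Pi^1_1$-complete under computable many-one reductions.

**(A4)** (Davis–Putnam–Robinson–Matiyasevich [9].) For every computably enumerable set $S\subseteq\mathbb N^j$ there are $l$ and an integer polynomial $R$ such that $x\in S$ if and only if $R(x,w)=0$ for some $w\in\mathbb N^l$.
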